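# WHEN DOES COVARIANCE WEIGHTING HELP IN SINGLE-INDEX MIXED MODELS WITH A POOLED SMOOTHER?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-index mixed models, the link is often estimated by a pooled smoother and the index by estimating equations weighted with an inverse covariance matrix. We determine when this weighting is guaranteed to help. Let $V$ be the error covariance. For the centred equations, a weight matrix gives a generalized variance no larger than that of working independence on every design if and only if it is proportional to $I-\theta V$ with $0\le\theta\le 2/\{3\lambda_{\max}(V)\}$. With a random intercept and $m$ visits, $V^{-1}$ qualifies if and only if the intraclass correlation is at most $1/(m+1)$. Above this threshold we find the exact largest loss. We also obtain the exact worst-case efficiency of every weight matrix. Without centring, the worst-case efficiency of every non-scalar weight is zero.

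## 1 Introduction

Let the responses of $n$ independent and identically distributed subjects follow

$$
Y_{ij}=g(X_{ij}^T\beta_0)+\alpha_i+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \tag{1.1}
$$

Here $m\ge2$ is fixed, the link $g$ is unknown, and $\beta_0$ is a unit vector in $\mathbb R^p$ with $p\ge 2$. The vector $e_i=(\alpha_i+\varepsilon_{ij})_{j\le m}$ has mean zero and covariance $V=\sigma_\alpha^2\mathbf 1\mathbf 1^T+\sigma_\varepsilon^2I$. The intraclass correlation is $\rho=\sigma_\alpha^2/(\sigma_\alpha^2+\sigma_\varepsilon^2)$, and the condition number of $V$ is $\kappa=1+m\rho/(1-\rho)$. Unless we refer to (1.1), we allow $V$ to be any positive definite matrix, with eigenvalues $\lambda_1\le\cdots\le\lambda_m$ and $\kappa=\lambda_m/\lambda_1$.

Pang and Xue (2010) ignore the correlation when they estimate $g$, and use it, through the weight $V^{-1}$, when they estimate $\beta_0$. We ask whether the second step is sure to improve on ignoring the correlation throughout, and if not, which weights are. In a linear model the Gauss–Markov theorem answers the first question. It does not apply here, because the error of the pooled smoother enters the limit law of the index.

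Hybrid procedures of this type go back at least to Zeger and Diggle (1994). For partially linear models, Lin and Carroll (2001) showed that conventional profile-kernel equations need not be efficient. Hu, Wang and Carroll (2004) showed that, with a pooled smoother, backfitting often has a larger variance than profiling. Efficient methods, which also weight the smoother, were given by Wang, Carroll and Lin (2005) and, for single-index models, by Xu and Zhu (2012). Equations with a pooled smoother and centred covariates were developed by Li et al. (2010), Lai, Wang and Lian (2012) and Chen et al. (2015). Corollary 1 of the last paper states that the true covariance then improves on unweighted profile least squares.

It is also known that a *misspecified* covariance can do worse than independence (Sutradhar and Das, 1999; Young and Shah, 2024). The losses found below occur with the correct one. To our knowledge, neither the weights that cannot hurt nor the worst-case efficiency of these procedures has been determined. The classical counterpart is the Kantorovich bound for least squares (Watson, 1955; Bloomfield and Watson, 1975), whose matrix form (Marshall and Olkin, 1990) we use.

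Our results are as follows. First, we compute the worst-case efficiency of every weight matrix, and show that $V^{-1}$ is minimax. Second, we characterize the weights that never lose to working independence. They are affine in $V$, so $V^{-1}$ is usually not among them. Third, for (1.1) we obtain the threshold $\rho=1/(m+1)$ and the exact loss beyond it. Lastly, we show that the uncentred equations admit no efficiency bound at all.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their use. All proofs are in the Appendix.

## 2 Estimation method

### 2.1 Estimation of the index and the link

Put $q=p-1$. We may assume that the first component of $\beta_0$ is positive. Write $\beta=((1-\|\phi\|^2)^{1/2},\phi^T)^T$ with $\phi\in\mathbb R^q$, and let $J_\phi=\partial\beta/\partial\phi^T$ and $J=J_{\phi_0}$. For given $\beta$, the pooled local linear fit minimizes

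$$
\sum_{i=1}^n\sum_{j=1}^m\{Y_{ij}-d_0-d_1(X_{ij}^T\beta-u)\}^2K_h(X_{ij}^T\beta-u), \tag{2.1}
$$

where $K_h(\cdot)=h^{-1}K(\cdot/h)$. Let $\hat g(u;\beta)$ be the fitted intercept, and let $\hat g_1(u;\beta)$ be the intercept when $X_{ij}$ replaces $Y_{ij}$. Let $\hat g'(u;\beta)$ be the fitted slope, computed with a second bandwidth $b$ as in Wang et al. (2010).

For a positive definite $m\times m$ weight matrix $W$ and $c\in\{0,1\}$, we solve

$$
\Psi_n(\phi)\equiv\frac1n\sum_{i=1}^n\hat L_i^TW\hat e_i=0. \tag{2.2}
$$

Here $\hat e_{ij}=Y_{ij}-\hat g(X_{ij}^T\beta;\beta)$, and the $j$th row of $\hat L_i$ is

$$
\hat g'(X_{ij}^T\beta;\beta)\{X_{ij}-c\,\hat g_1(X_{ij}^T\beta;\beta)\}^TJ_\phi .
$$

The choice $c=0$, $W=V^{-1}$ gives the equations of Pang and Xue, without trimming. The choice $c=1$ gives the *centred* equations, and $W=I$ is working independence.

### 2.2 Estimation of the weight matrix

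The residuals of the fit with $W=I$ give the estimator $n^{-1}\sum_i\hat e_i\hat e_i^T$ of $V$. Under (1.1), averaging its diagonal and off-diagonal entries estimates $\sigma_\alpha^2+\sigma_\varepsilon^2$ and $\sigma_\alpha^2$. These estimators are consistent, and a consistent estimator of $W$ leaves the limit law unchanged. Both facts are shown in the proof of Theorem 1.

## 3 Main results

We drop the subject index and put $U_j=X_j^T\beta_0$. Let $H$ be the space of square integrable $\mathbb R^m$-valued functions of $X$, with inner product $\langle F_1,F_2\rangle=E(F_1^TF_2)$. The same notation applies to matrices with columns in $H$.

Let $\mathcal N\subset H$ consist of the vectors $(a(U_1),\ldots,a(U_m))^T$. The orthogonal projection $\Pi$ onto $\mathcal N$ is the population pooled smoother:

$$
(\Pi F)_j=a_F(U_j),\qquad a_F(u)=E(F_\iota\mid U_\iota=u),
$$

where $\iota$ is uniform on $\{1,\ldots,m\}$ and independent of $X$. Put $Q=I-\Pi$. Let $Z$ be the $m\times q$ matrix with rows $g'(U_j)X_j^TJ$, and put $z=QZ$. We use the following conditions.

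**(C1)** $X$ is bounded. The density $f$ of $U_\iota$ is continuous and positive on a compact interval $\mathcal U$ and zero elsewhere. The matrix $\langle z,z\rangle$ is nonsingular.

**(C2)** $g$ is twice continuously differentiable and not constant.

**(C3)** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

**(C4)** $e_i$ is independent of $X_i$, with mean zero, covariance $V$ and finite moments of all orders.

**(C5)** $nh^2\to\infty$, $nh^4\to0$, $b\to0$ and $nb^4\to\infty$.

**Remark 1.** A *design* is a law of $X$ satisfying (C1). In statements about all designs, $g$, $\beta_0$ and $V$ are fixed but arbitrary. Every counterexample and every supremum in Theorems 2–5 can be obtained from designs that have a Lebesgue density on $\mathbb R^{mp}$ and a uniform $f$.

With $L_c=Z-c\,\Pi Z$, define

$$
D_c=\langle L_c,Wz\rangle,\qquad M_c=\langle QWL_c,\,VQWL_c\rangle,\qquad \Sigma_c(W)=D_c^{-1}M_cD_c^{-T}. \tag{3.1}
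$$

The first theorem is of a familiar type (Newey, 1994; Hu et al., 2004). We prove it because all the comparisons rest on it.

**Theorem 1.** *Suppose that (C1)–(C5) hold and that $D_c$ is nonsingular, which is automatic for $c=1$. With probability tending to one, (2.2) has a root, which can be chosen to be root-$n$ consistent. Every such root satisfies*

$$
\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N\{0,\,J\Sigma_c(W)J^T\}.
$$

*The same holds if $W$ is replaced by $\hat W\xrightarrow{P}W$.*

Write $\Sigma(W)=\Sigma_1(W)$. Let $T=QVQ$ and $T_W=QWQ$, regarded as operators on $\mathcal N^\perp$. Then

$$
\Sigma(W)=\langle z,T_Wz\rangle^{-1}\langle T_Wz,TT_Wz\rangle\langle z,T_Wz\rangle^{-1}. \tag{3.2}
$$

Our benchmark is $\Sigma_*=\langle z,T^{-1}z\rangle^{-1}$. For $x\in\mathcal N^\perp$,

$$
\langle x,T^{-1}x\rangle=\min_{a\in\mathcal N}\langle x-a,V^{-1}(x-a)\rangle, \tag{3.3}
$$

since at the minimum $F=V^{-1}(x-a)$ lies in $\mathcal N^\perp$ and solves $TF=x$. Thus $\Sigma_*$ is the semiparametric bound for Gaussian errors (compare Wang et al., 2005).

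**Remark 2.** The covariance in Chen et al. (2015) has the form (3.1) with $Q$ omitted from $M_1$. For $W=V^{-1}$ this gives $\langle z,V^{-1}z\rangle^{-1}$. By (3.3), that matrix is at most $\Sigma_*$, with equality only if $\Pi V^{-1}z=0$. The omission therefore requires a restriction on the design. The covariance in Theorem 3 of Pang and Xue (2010) also differs from (3.1). For a linear link and $p=2$, theirs can be made arbitrarily small by translating the covariates, which does not change $\Sigma_*$.

The next theorem gives the largest variance inflation of every weight. Let

$$
\tau(x)=\frac{(1+x)^2}{4x},\qquad \chi(V,W)=\frac{\max_{\|y\|=1}(y^TVy)(y^TWy)}{\lambda_{\min}(VW)} .
$$

**Theorem 2.** *(a) For every positive definite $W$,*

$$
\sup_{\rm designs}\lambda_{\max}\{\Sigma_*^{-1}\Sigma(W)\}=\tau\{\chi(V,W)\}.
$$

*This equals $\tau(\kappa)$ for $W=I$, and $\tau(\tau(\kappa))$ for $W=V^{-1}$.*

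*(b) For every $\epsilon>0$ there is a single design on which $\Sigma(W)\ge\{\tau(\tau(\kappa))-\epsilon\}\Sigma_*$ for all positive definite $W$.*

Hence $V^{-1}$ is minimax, and choosing $W$ with full knowledge of the design does not lower the worst case. For large $\kappa$, weighting reduces the worst inflation only from about $\kappa/4$ to about $\kappa/16$.

We now compare weights design by design. Call $W$ *safe* if $\det\Sigma(W)\le\det\Sigma(I)$ on every design. This compares variances when $p=2$, and volumes of confidence ellipsoids in general.

**Theorem 3.** *(a) $W$ is safe if and only if it is a positive multiple of*

$$
I-\theta V,\qquad 0\le\theta\le\frac{2}{3\lambda_m}.
$$

*For $\theta>0$ in this range, $\det\Sigma(W)<\det\Sigma(I)$ on every design with $\Sigma(I)\ne\Sigma_*$.*

*(b) If $p\ge3$, then $\Sigma(W)\le\Sigma(I)$ holds on every design only if $W$ is a multiple of $I$.*

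Part (b) explains the use of the determinant: no weighting can be guaranteed to help every contrast. Part (a) has two consequences.

**Corollary 1.** *$V^{-1}$ is safe if and only if $V$ has at most two distinct eigenvalues and $\kappa\le2$.*

**Corollary 2.** *In model (1.1), the inverse of the exchangeable working correlation matrix with parameter $\rho_w$ is safe if and only if*

$$
0\le\rho_w\le\frac{2\rho}{1+(m+1)\rho}.
$$

*In particular, the true correlation is safe if and only if $\rho\le1/(m+1)$.*

Above the threshold, the largest loss to working independence is as follows.

**Theorem 4.** *In model (1.1) with $\rho>1/(m+1)$,*

$$
\sup_{\rm designs}\left\{\frac{\det\Sigma(V^{-1})}{\det\Sigma(I)}\right\}^{1/q}
=1+\max_{1+\kappa/2\le t\le\kappa}\frac{(t-1-\kappa/2)^2(\kappa-t)}{t(\kappa+1-t)^2}.
$$

*The right side is asymptotic to $\kappa/16$ as $\kappa\to\infty$.*

**Remark 3.** A baseline covariate correlated with a time-varying one is enough to cause such a loss. Take $m=10$, $\rho=0.8$, $\sigma_\varepsilon=1$, $g(u)=u$ and $\beta_0=(1,0)^T$, so that $\kappa=41$. Let the $U_j$ be uniform on $[-1,1]$, all equal with probability $4/9$ and independent otherwise. Let the second covariate be $\bar U+\eta$ at every visit, where $\bar U$ is the subject mean and $\eta$ is independent, bounded and centred, with variance $5/3$.

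Then $z=(\bar U\mathbf 1-U/2)+\eta\mathbf 1$. The two summands are eigenvectors of $T$ with eigenvalues $21$ and $41$, and their squared norms are in the ratio $1:20$. Since $V^{-1}$ is proportional to $42I-V$, (3.2) gives $\Sigma(V^{-1})/\Sigma(I)\approx3.14$. Using the true covariance triples the variance.

Finally, we turn to the uncentred equations.

**Theorem 5.** *If $W$ is a multiple of $I$, then $\Sigma_0(W)=\Sigma(I)$. For every other positive definite $W$ and every $C>0$, there is a design on which $D_0$ is nonsingular and $\Sigma_0(W)\ge C\Sigma_*$.*

Thus the uncentred equations with $W=V^{-1}$ can be arbitrarily inefficient for every $\sigma_\alpha^2>0$, however small.

## 4 Concluding remarks

With a pooled smoother, the true covariance is minimax but generally not safe. If a guarantee is wanted, one can centre the covariates and use $\hat W=I-2\hat V/\{3\lambda_{\max}(\hat V)\}$. In model (1.1), one can instead cap the working correlation at the bound in Corollary 2.

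The worst-case price of this guarantee is moderate. For $\kappa\ge2$ the safe weight above has $\chi=9\kappa^2/\{8(3\kappa-2)\}$. Its worst inflation is therefore about $3\kappa/32$ for large $\kappa$, against the minimax value $\kappa/16$. On designs with $\Pi V^{-1}z=0$, however, $V^{-1}$ is fully efficient and the safe weight need not be.

By Theorem 2(b), uniform efficiency cannot be reached by changing $W$ in (2.2). Our results concern fixed $m$ and weights that do not depend on the covariates.

## Appendix

### Proof of Theorem 1

Stack the $N=nm$ observations with a single index $k$. Put $\|x\|_n^2=n^{-1}\sum_kx_k^2$ and $\Omega=I_n\otimes W$. Let $t$ range over a fixed ball in $\mathbb R^q$, and put $\phi=\phi_0+n^{-1/2}t$ and $u_k=X_k^T\beta(\phi)$. Let $S_t$ and $R_t$ be the matrices that map $Y$ to $(\hat g(u_k;\beta))_k$ and $(\hat g'(u_k;\beta))_k$. All remainders below are uniform in $t$.

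*Step 1: bounds on the smoothers.* Let $a\in\{h,b\}$ and $\pi(v)=(1,v)^T$. By Bernstein's inequality over subjects and a grid argument, the matrix

$$
N^{-1}\sum_lK_a(U_l-u)\,(\pi\pi^T)\{(U_l-u)/a\}
$$

is within $o_P(1)$ of its mean $\Gamma_a(u)$, uniformly on $\mathcal U$. Likewise, every interval of length $a$ contains $O(na)$ of the $U_l$. By (C1), the eigenvalues of $\Gamma_a(u)$ are bounded away from zero and infinity.

Now $u_k-U_k=O(n^{-1/2})=o(a)$ and $K$ is Lipschitz. Hence the following holds on an event that depends only on the covariates and has probability tending to one.

- The entry $S_{t,kl}$ vanishes unless $|U_k-U_l|\le2h$, and is at most $C/(nh)$ in modulus.
- The entry $R_{t,kl}$ vanishes unless $|U_k-U_l|\le2b$, and is at most $C/(nb^2)$ in modulus.
- Their Lipschitz constants in $t$ obey the same bounds multiplied by $n^{-1/2}h^{-1}$ and $n^{-1/2}b^{-1}$, respectively.

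We work on this event. The absolute row and column sums are $O(1)$ for $S_t$ and $O(b^{-1})$ for $R_t$. The Frobenius norms are $O(h^{-1/2})$ and $O(b^{-3/2})$. Put $\delta_n=n^{-1/2}(h^{-1}+b^{-2})$, which tends to zero.

*Step 2: limit of the smoother.* We claim that, for bounded $F\in H$ evaluated at the sample,

$$
\|S_0F-\Pi F\|_n+\|S_0^TF-\Pi F\|_n=o_P(1). \tag{A.1}
$$

Replacing the local moment matrix by $\Gamma_h$ changes $S_0$ by $o_P(1)$ in operator norm. The entries become $N^{-1}k_h(U_k,U_l)$, where

$$
k_h(u,u')=K_h(u'-u)\,(1,0)\,\Gamma_h(u)^{-1}\pi\{(u'-u)/h\}.
$$

Condition on the subject containing $k$. Up to a mean squared error $O\{(nh)^{-1}\}$, the $k$th coordinates of the two smoothed vectors are

$$
\int k_h(U_k,u)a_F(u)f(u)\,du\qquad\text{and}\qquad\int k_h(u,U_k)a_F(u)f(u)\,du .
$$

Inside $\mathcal U$, $\Gamma_h(u)\to f(u)\,{\rm diag}(1,\int v^2K)$ locally uniformly. Both integrals are bounded and converge to $a_F(U_k)$ at interior Lebesgue points of $a_F$. Dominated convergence gives (A.1).

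*Step 3: the drift.* We have $Y-e=g(u)-n^{-1/2}Zt+O(n^{-1})$. Since $S_t$ reproduces linear functions, $(I-S_t)g(u)=O(h^2)$. By (C5) and (A.1),

$$
\|\sqrt n(I-S_t)(Y-e)+zt\|_n=o_P(1). \tag{A.2}
$$

Put $\tilde X_t=(I-cS_t)XJ_\phi$. Then $\hat L=\bar L_t+{\rm diag}(R_te)\tilde X_t$, where $\bar L_t={\rm diag}\{R_tg(U)\}\tilde X_t$. Since $R_0g(U)=g'(U)+O(b)$, (A.1) gives $\|\bar L_0-L_c\|_n=o_P(1)$. By Step 1, the entries of $\tilde X_t$ and $\bar L_t$ are bounded and $C\delta_n$-Lipschitz in $t$.

Moreover, $E(\|R_0e\|_n^2\mid X)\le C/(nb^3)$ and $\|R_t-R_0\|\le C\delta_n$. Hence $\|\hat L-L_c\|_n=o_P(1)$, and (A.2) yields

$$
n^{-1/2}\hat L^T\Omega(I-S_t)(Y-e)=-D_ct+o_P(1).
$$

*Step 4: the noise.* Consider one column of $\hat L$. Then $\hat L^T\Omega(I-S_t)e=a_t^Te+e^TA_te$, where

$$
a_t=(I-S_t)^T\Omega\bar L_t,\qquad A_t=R_t^T{\rm diag}(\tilde X_t)\,\Omega(I-S_t).
$$

By (A.1), $\|a_0-QWL_c\|_n=o_P(1)$. By Step 1,

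$$
\|a_t-a_{t'}\|_n\le C\delta_n\|t-t'\|,\qquad \|A_0\|_F\le Cb^{-3/2},\qquad \|A_t-A_{t'}\|_F\le Cb^{-3/2}\|t-t'\|.
$$

Also $|E(e^TA_te\mid X)|\le Cb^{-2}$. Indeed, this mean is the entrywise inner product of $R_t$, whose entries are $O\{(nb^2)^{-1}\}$, with a matrix whose absolute entries sum to $O(n)$.

Apply Burkholder's inequality over subjects, once for linear forms and twice for quadratic forms. For each $\nu\ge2$, it bounds the conditional $L^\nu$ norm of $a^Te$ by $C\|a\|$, and that of the centred form $e^TAe$ by $C\|A\|_F$. Kolmogorov's continuity criterion with $\nu>q$ now gives

$$
n^{-1/2}\sup_t|(a_t-a_0)^Te|=O_P(\delta_n),\qquad n^{-1/2}\sup_t|e^TA_te|=O_P(n^{-1/2}b^{-2}).
$$

Combining Steps 3 and 4,

$$
\sqrt n\,\Psi_n(\phi_0+n^{-1/2}t)=\zeta_n-D_ct+o_P(1),\qquad \zeta_n=n^{-1/2}\sum_i(QWL_c)_i^Te_i. \tag{A.3}
$$

Here $\zeta_n\xrightarrow{D}N(0,M_c)$. The argument holds for any symmetric $W$, and $\Psi_n$ is linear in $W$. Hence (A.3) also holds with $\hat W$.

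Brouwer's theorem, applied to $t\mapsto t+D_c^{-1}\sqrt n\,\Psi_n$ on a large ball, gives a root-$n$ consistent root. Any such root has $\hat t=D_c^{-1}\zeta_n+o_P(1)$, and the delta method gives the limit law. Finally, (A.2) and $\|S_te\|_n=o_P(1)$ imply $\|\hat e-e\|_n=o_P(1)$, which proves the consistency claimed in Section 2.2. ∎

### A lemma on designs

The sharpness statements are proved in finite-dimensional models. A *configuration* is a list of blocks $(v_s,Z_s)$, $s=1,\ldots,k$. Each $v_s\in\mathbb R^m$ is a unit vector or zero, and each $Z_s$ is an $m\times q$ matrix. Put

$$
H^0=(\mathbb R^m)^k,\qquad \mathcal N^0=\bigoplus_s{\rm span}(v_s),\qquad Z^0=(Z_s)_s,
$$

and let $V$ and $W$ act blockwise. The formulas of Section 3 then define $z$, $D_c$, $M_c$ and $\Sigma_*$. We require $\langle z,z\rangle$ to be nonsingular.

**Lemma A.** *For every configuration there is a sequence of designs, each with a Lebesgue density and a uniform $f$, along which $D_c$, $M_c$ and $\Sigma_*$ converge to their values in the configuration. The convergence is uniform over bounded sets of $W$.*

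*Proof.* Let $\ell>2$, and take the following independent variables:

- $G$, uniform on $\{1,\ldots,k\}$;
- $\xi$, with density $\gamma|x|^{-3}$ on $1\le|x|\le\ell$, so that $E\xi^2=2\gamma\log\ell$;
- $\eta_1,\ldots,\eta_m$ and the entries of an $m\times q$ matrix $\Delta$, all uniform on $[-1/\ell,1/\ell]$.

The map $\mathcal Ex=(k/E\xi^2)^{1/2}\xi x_G$ is an isometry on $H^0$ that commutes with $V$ and $W$. Put

$$
\tilde U_j=\xi v_{G,j}+\eta_j+4\ell G,\qquad Z=\mathcal EZ^0+\Delta .
$$

Choose a compact interval $\mathcal U$ on which $g'\ne0$. Obtain $U_j$ by applying the distribution function of $\tilde U_\iota$ to $\tilde U_j$ and rescaling to $\mathcal U$. Then $f$ is uniform, and $U_j$ determines $\tilde U_j$ and $G$ almost surely.

Define $X_j$ by requiring that $X_j^T\beta_0=U_j$ and that $g'(U_j)X_j^TJ$ be the $j$th row of $Z$. This is possible because $(\beta_0,J)$ is invertible. The resulting $X$ is bounded and has a density. We may compute in the $L^2$ space of all the variables above, since $H$ is invariant under $\Pi$, $V$ and $W$.

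We claim that

$$
\|\Pi\mathcal E-\mathcal E\Pi^0\|\to0\qquad\text{as }\ell\to\infty. \tag{A.4}
$$

First let $x\in\mathcal N^0$. Since $\xi v_{G,j}=\tilde U_j-4\ell G-\eta_j$, the vector $\mathcal Ex$ is within $O(1/\ell)$ of $\mathcal N$.

Next let $x\perp\mathcal N^0$. The variable $\eta_\iota$ is independent of $(G,\xi,\iota)$. By Jensen's inequality it therefore suffices to show, for each block $(v,x)$ with $v^Tx=0$, that

$$
E\big[\{E(\xi x_\iota\mid\xi v_\iota)\}^2\big]=o(E\xi^2).
$$

On the event $v_\iota=0$, the conditional mean vanishes by symmetry of $\xi$. For $v_j\ne0$, the variable $\xi v_j$ has density $\gamma v_j^2|u|^{-3}$ on $|v_j|\le|u|\le\ell|v_j|$. Let $v_*$ be the smallest nonzero $|v_j|$. For $1\le|u|\le\ell v_*$,

$$
E(\xi x_\iota\mid\xi v_\iota=u)=\sum_{j:v_j\ne0}v_j^2\,\frac{u}{v_j}\,x_j=u\,v^Tx=0 .
$$

All other nonzero values of $u$ require $|\xi|<1/v_*$ or $|\xi|>\ell v_*$. They contribute at most $4\gamma\|x\|^2\log(1/v_*)$, which is $o(E\xi^2)$. This proves (A.4).

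Since $\|Z-\mathcal EZ^0\|\to0$, (A.4) gives the convergence of $D_c$ and $M_c$, and the nonsingularity in (C1) for large $\ell$. For $\Sigma_*$, put $\tilde T=QVQ+\Pi$, whose inverse is uniformly bounded. Then

$$
\tilde T^{-1}\mathcal E-\mathcal E(\tilde T^0)^{-1}=\tilde T^{-1}(\mathcal E\tilde T^0-\tilde T\mathcal E)(\tilde T^0)^{-1}\to0,
$$

which gives the convergence of $\Sigma_*$. ∎

We use two devices repeatedly. First, a configuration with one column yields one with $q$ columns: take $q$ copies, and let the $l$th copy carry only column $l$. All the matrices in (3.1), and $\Sigma_*$, are then multiples of $I_q$. So one-column examples suffice.

Second, for a unit vector $y$, let $v(y)$ be the normalization of $Vy-(y^TVy)y$, or zero if that vector vanishes. We call $(v(y),y)$ the *eigenblock* of $y$. In it, $y\perp v(y)$ and $Ty=(y^TVy)y$.

Below, $o_1,\ldots,o_m$ are orthonormal eigenvectors of $V$ for $\lambda_1,\ldots,\lambda_m$, and $\bar\lambda=(\lambda_1+\lambda_m)/2$.

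### Proof of Theorem 2

(a) Maximize ${\rm tr}(PV)\,{\rm tr}(PW)$ over $P\ge0$ with ${\rm tr}\,P=1$. Let $s_0$ and $t_0$ be the two factors at a maximizer $P_0$. The first-order condition gives

$$
V/s_0+W/t_0\le2I,
$$

and the range of $P_0$ lies in the eigenspace of the left side for the eigenvalue $2$. The values of $y^TVy$ on the unit sphere of this eigenspace form an interval, and $s_0$ is an average of them. So there is a unit vector $y_1$ with

$$
y_1^TVy_1=s_0,\qquad Vy_1/s_0+Wy_1/t_0=2y_1. \tag{A.5}
$$

It follows that $y_1^TWy_1=t_0$. Hence $\Lambda=s_0t_0$ is the numerator of $\chi$.

Compressing to $\mathcal N^\perp$ and using $2-x\le1/x$ for $x>0$, we get $T_W\le t_0(2-T/s_0)\le\Lambda T^{-1}$. Put $\mu=\lambda_{\min}(VW)$. Then $W\ge\mu V^{-1}$, and (3.3) gives $T_W\ge\mu T^{-1}$. Thus $B=T^{1/2}T_WT^{1/2}$ has its spectrum in $[\mu,\Lambda]$.

Let $x=T^{-1/2}z\Sigma_*^{1/2}$ and $A=\langle x,Bx\rangle$. Then $\langle x,x\rangle=I$, and (3.2) becomes

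$$
\Sigma_*^{-1/2}\Sigma(W)\Sigma_*^{-1/2}=A^{-1}\langle x,B^2x\rangle A^{-1}. \tag{A.6}
$$

This is at least $I$, because $\langle x,B^2x\rangle\ge A^2$. Since $B^2\le(\mu+\Lambda)B-\mu\Lambda$, it is at most

$$
(\mu+\Lambda)A^{-1}-\mu\Lambda A^{-2}\le\tau(\Lambda/\mu)I.
$$

For sharpness, use the eigenblock of $y_1$ and a block $(0,y_2)$ with $VWy_2=\mu y_2$. By (A.5), $Wy_1-t_0y_1$ is a multiple of $v(y_1)$, so $T_Wy_1=t_0y_1$. Therefore $T^{-1/2}y_1$ and $T^{-1/2}y_2$ are orthogonal eigenvectors of $B$, with eigenvalues $\Lambda$ and $\mu$. Rescale the two columns so that these eigenvectors have squared norms $\mu$ and $\Lambda$, respectively. Then (A.6) equals $\tau(\Lambda/\mu)$, and Lemma A applies.

Clearly $\chi(V,I)=\kappa$. The Kantorovich inequality, which is attained at $(o_1+o_m)/\sqrt2$, gives $\chi(V,V^{-1})=\tau(\kappa)$.

(b) Put $\tau_1=\tau(\kappa)=\bar\lambda^2/(\lambda_1\lambda_m)$. Take the four eigenblocks of $o_1$, $o_m$ and $(o_1\pm o_m)/\sqrt2$. Add the blocks $(0,\delta o_j)$ for $1<j<m$, where $0<\delta<1$.

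The eigenblock of $y$ contributes $y^TWy$ to $D_1$, and at least $(y^TVy)(y^TWy)^2$ to $M_1$. Put $w=o_1^TWo_1+o_m^TWo_m$. The four eigenblocks contribute $2w$ to $D_1$. By the Cauchy–Schwarz inequality, they contribute to $M_1$ at least

$$
w^2\left(\frac{\lambda_1\lambda_m}{2\bar\lambda}+\frac{\bar\lambda}{2}\right)=\frac{w^2\bar\lambda(1+\tau_1)}{2\tau_1}.
$$

Applying the same inequality to include the remaining blocks, we obtain for every $W$

$$
\Sigma(W)^{-1}\le\frac{8\tau_1}{\bar\lambda(1+\tau_1)}+\frac{m\delta^2}{\lambda_1},\qquad
\Sigma_*^{-1}\ge\frac1{\lambda_1}+\frac1{\lambda_m}+\frac2{\bar\lambda}=\frac{2(1+\tau_1)}{\bar\lambda}.
$$

The resulting lower bound on $\Sigma(W)/\Sigma_*$ tends to $\tau(\tau_1)$ as $\delta\to0$. Fix a small $\delta$. Since $D_1\ge\delta^2{\rm tr}\,W$, Lemma A gives convergence of $\Sigma(W)$ uniformly over positive definite $W$ with trace one. As $\Sigma(W)$ is unchanged by rescaling $W$, this proves (b). ∎

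### Proof of Theorem 3

By Lemma A, an inequality between $\Sigma(W)$ and $\Sigma(I)$ that holds on all designs also holds in all configurations.

*A safe weight is affine in $V$.* Let $y,y'$ be unit vectors with $y^TVy=y'^TVy'=t$, and consider their two eigenblocks. Then $Tz=tz$ and $\langle z,z\rangle=2$. Write $T_Wz=\gamma z+r$ with $r\perp z$. By (3.2),

$$
\Sigma(W)=\Sigma(I)+\langle r,Tr\rangle/(4\gamma^2).
$$

Safety forces $r=0$, and hence $y^TWy=\gamma=y'^TWy'$. So $y^TWy=\omega(y^TVy)$ on the unit sphere, for some function $\omega$.

Taking $y=(o_j\pm o_l)/\sqrt2$ shows that $o_j^TWo_l=0$ for $j\ne l$. Taking $y$ in the span of $o_1$ and $o_m$ shows that $\omega$ is affine on $[\lambda_1,\lambda_m]$. Since $o_j^TWo_j=\omega(\lambda_j)$, we conclude that $W=a_0I-a_1V$ for some real $a_0,a_1$. If $\kappa=1$, both parts of the theorem follow. From now on let $\kappa>1$.

*Which affine weights are safe.* Now $T_W=a_0-a_1T$. Put $\psi(t)=t(a_0-a_1t)^2$. An invertible linear change of the columns of $z$ does not affect the ratio of determinants. We may therefore assume that the columns $z_l$ are orthonormal and that $\langle z,Tz\rangle={\rm diag}(t_l)$.

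Let $\nu_l$ be the spectral measure of $T$ at $z_l$. It is a probability measure on $[\lambda_1,\lambda_m]$ with mean $t_l$. By (3.2), $\Sigma(I)={\rm diag}(t_l)$, and the diagonal entries of $\Sigma(W)$ are $\int\psi\,d\nu_l/(a_0-a_1t_l)^2$. Hadamard's inequality gives

$$
\frac{\det\Sigma(W)}{\det\Sigma(I)}\le\prod_{l=1}^q\frac{\int\psi\,d\nu_l}{\psi(t_l)}, \tag{A.7}
$$

with equality for one column. Every finitely supported probability measure on $[\lambda_1,\lambda_m]$ arises from rescaled eigenblocks. By Jensen's inequality and its converse, $W$ is therefore safe if and only if $\psi$ is concave on $[\lambda_1,\lambda_m]$.

We have $\psi''(t)=-2a_1(2a_0-3a_1t)$, and $a_0-a_1t>0$ on this interval because $W$ is positive definite. If $a_1<0$, then $\psi''>0$. If $a_1\ge0$, then $a_0>0$, and concavity is equivalent to $a_1/a_0\le2/(3\lambda_m)$.

For $a_1>0$ in this range, $\psi$ is strictly concave. The ratio in (A.7) can then equal one only if every $z_l$ is an eigenvector of $T$, and in that case $\Sigma(I)=\Sigma_*$. This proves (a).

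*Proof of (b).* By (a), it suffices to exclude $W=I-\theta V$ with $0<\theta\le 2/(3\lambda_m)$. For small $\delta>0$, the matrix

$$
T_3=\begin{pmatrix}\bar\lambda&\delta&0\\ \delta&\bar\lambda&\delta\\0&\delta&\bar\lambda\end{pmatrix}
$$

has its eigenvalues in $[\lambda_1,\lambda_m]$. Three eigenblocks thus give an invariant subspace on which $T$ has the matrix $T_3$ in some orthonormal basis. Take the first two basis vectors as two columns of $z$, and put any further columns on separate blocks.

For these two columns, let $D=I-\theta\langle z,Tz\rangle$ and $C={\rm diag}(0,\delta^2)$. Direct calculation from (3.2) gives

$$
D\{\Sigma(I)-\Sigma(W)\}D=\theta(DC+CD)-\theta^2\bar\lambda C .
$$

The $(1,1)$ entry is zero and the $(1,2)$ entry is $-\theta^2\delta^3\ne0$. So the matrix has a negative eigenvalue. ∎

### Proof of Corollaries 1 and 2

If $V^{-1}=a(I-\theta V)$, every eigenvalue of $V$ solves $a\lambda(1-\theta\lambda)=1$. So there are at most two distinct eigenvalues. When there are exactly two, $V^{-1}$ has this form with $\theta=1/(\lambda_1+\lambda_m)$. This is at most $2/(3\lambda_m)$ if and only if $\kappa\le2$, which proves Corollary 1.

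In model (1.1), let $\theta$ run over $[0,2/(3\lambda_m)]$. The ratio of the eigenvalues of $I-\theta V$ on $\mathbf 1^\perp$ and on $\mathbf 1$ then runs over $[1,3-2/\kappa]$. For the inverse working correlation matrix, this ratio is $1+m\rho_w/(1-\rho_w)$. Solving for $\rho_w$ gives Corollary 2. ∎

### Proof of Theorem 4

Scale $V$ so that $\lambda_1=1$ and $\lambda_m=\kappa>2$. Then $V^{-1}$ is proportional to $(\kappa+1)I-V$, so we may take $\psi(t)=t(\kappa+1-t)^2$. By (A.7) and Lemma A, the supremum equals $\max_t\bar\psi(t)/\psi(t)$, where $\bar\psi$ is the least concave majorant of $\psi$ on $[1,\kappa]$.

Put $t_*=1+\kappa/2$. The function

$$
\psi(t)+(t-t_*)^2(\kappa-t)
$$

is affine, since its cubic and quadratic terms cancel. It majorizes $\psi$ on $[1,\kappa]$, is tangent to it at $t_*$, and meets it at $\kappa$. Also $\psi$ is concave on $[1,t_*]$, because $t_*\le2(\kappa+1)/3$. Hence $\bar\psi$ equals $\psi$ on $[1,t_*]$ and equals this affine function on $[t_*,\kappa]$. The formula follows.

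In the formula, $(t-t_*)^2/t\le\kappa/4$ and $(\kappa-t)/(\kappa+1-t)^2\le1/4$. Both bounds are asymptotically attained at $t=\kappa-1$, which gives the order $\kappa/16$. ∎

### Proof of Theorem 5

For $W=I$ we have $QL_0=z$ and $D_0=\langle z,z\rangle$, which proves the first claim.

If $W$ is not a multiple of $I$, choose orthonormal vectors $y,v$ with $v^TWy\ne0$. Take the two blocks $(v,\,y+\gamma v)$ and $(0,y)$. Then $z=(y,y)$, so $\Sigma_*$ does not depend on $\gamma$. On the other hand,

$$
D_0=2y^TWy+\gamma\,v^TWy,\qquad M_0\ge y^TWVWy>0 .
$$

A suitable $\gamma$ makes $D_0$ nonzero and arbitrarily small, so that $\Sigma_0(W)=M_0/D_0^2$ is arbitrarily large. Lemma A completes the proof. ∎
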